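# Additive Control Functions in the Presence of Shared Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Additive nonparametric estimators of triangular models assume that the control function is a sum of unknown functions of the individual first-stage errors. We ask when this can be true if the regressors are endogenous because they share unobserved confounders. We let the $d$ first-stage errors follow a linear factor model with independent idiosyncratic shocks and at most $d-2$ factors, whose loadings keep full rank when any two rows are deleted. The conditional mean of the structural error may be any function of the factors plus any functions of the individual shocks. Under conditions on supports and characteristic functions, we prove that each component of an additive control function is affine unless its shock is exactly normal or log-gamma. In those two cases it can also contain a multiple of the log density of the shock. If the structural error is linear in the factors and shocks, additivity implies linearity without exception. The conclusion fails with two regressors and one factor. We also treat latent types and describe what a failure of additivity costs.

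**Keywords:** Additive Regression, Characterization, Control Function, Endogeneity, Factor Model, Oracle Efficiency

**JEL Classification Codes:** C14, C36, C38

## 1 Introduction

Control functions are a standard way to handle endogeneity in nonparametric regression (e.g., Newey et al., 1999; Su and Ullah, 2008; Sunada, 2026). With several endogenous regressors, the control function is itself subject to the curse of dimensionality. Ozabaci, Henderson and Su (2013, hereafter OHS) avoid the curse by assuming that it is additive, with one unknown function for each first-stage error.

Additivity of the structural function restricts how observed variables act. Additivity of the control function restricts a posterior mean, and it is not evident which models for the unobservables deliver it. We ask when it holds if the regressors are endogenous for a common reason. This is the natural case in the application of OHS, where child care, income and the number of children may all respond to the mother's unobserved ability.

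We answer the question for linear factor models with at least two more regressors than confounders, under a rank condition on the loadings and conditions on supports and characteristic functions. All distributions are unknown. The confounders may be dependent and may affect the outcome through an arbitrary function. The components of the control function need only be measurable.

We find that additivity is then a parametric assumption. Each component is affine, apart from a quadratic term that requires an exactly normal idiosyncratic shock, or a single exponential term that requires an exactly log-gamma shock. If the structural error is linear in the latent variables, even these terms disappear. They also disappear under the compact support assumption of OHS. If supports are compact and the shared confounders are the only source of endogeneity, an additive control function must be constant. The number of regressors matters: with one confounder and only two regressors, an infinite-dimensional family of additive control functions exists.

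We also examine the population regression behind the OHS estimator when additivity fails. It still recovers the structural function if the first-stage errors are independent of the instruments, but its error variance can exceed the oracle's by an arbitrarily large factor. Under mean independence alone it can miss the structural function.

Section 2 sets out the model and gives examples. Section 3 states the main results, and Section 4 extends them to factor copulas and latent types. Section 5 discusses estimation and Section 6 concludes. Proofs are in the appendix.

## 2 Methodology

This section introduces the triangular system and the model for its unobservables. We write $\dot q$ and $\ddot q$ for the first two derivatives of a function $q$, and $A'$ for the transpose of $A$. Statements about the form of a function of a random variable hold up to null sets.

### 2.1 Model

Newey et al. (1999) study the system

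$$Y=g(\mathbf X,\mathbf Z_1)+\varepsilon,\qquad \mathbf X=m(\mathbf Z)+\mathbf U,\qquad E(\mathbf U|\mathbf Z)=0,\qquad E(\varepsilon|\mathbf Z,\mathbf U)=E(\varepsilon|\mathbf U), \tag{2.1}$$

where $\mathbf X$ contains $d$ endogenous regressors and $\mathbf Z=(\mathbf Z_1',\mathbf Z_2')'$ is exogenous. The control function is $\lambda(\mathbf U)\equiv E(\varepsilon|\mathbf U)$. OHS take $g$, $m$ and $\lambda$ to be additive. We call $\lambda$ *additive* if

$$\lambda(\mathbf U)=\lambda_1(U_1)+\dots+\lambda_d(U_d)\quad\text{a.s.} \tag{2.2}$$

for some real Borel functions $\lambda_l$. Kasy (2011) and Blundell and Matzkin (2014) ask which structural models admit a control function at all. We take its existence for granted and ask which models give it the form (2.2).

We model the unobservables as

$$U_l=a_l'\xi+\eta_l,\quad l=1,\dots,d,\qquad\qquad E(\varepsilon|\xi,\eta)=\psi_0(\xi)+\sum_{l=1}^d\psi_l(\eta_l). \tag{2.3}$$

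Here $\xi$ is an $r\times1$ vector of shared confounders, and $\eta=(\eta_1,\dots,\eta_d)'$ collects idiosyncratic shocks. The $d\times r$ loading matrix $A$ has rows $a_l'$. The functions $\psi_1,\dots,\psi_d$ allow each regressor to be endogenous for reasons of its own as well. Factor structures are common in the study of schooling and skill formation (Carneiro et al., 2003; Cunha et al., 2010). Means play no role in the question, so we do not center the variables in the examples.

### 2.2 Examples

If no confounder is shared ($A=0$), every additive function can occur: take $\psi_l=\lambda_l$. If $(\varepsilon,\xi,\eta)$ is jointly normal, $\lambda$ is affine. The next two examples have a shared confounder and a nonlinear additive control function.

**Example 1.** Let $U_l=\xi+\eta_l$ and $\varepsilon=e^{\xi}$. Let $e^{-\xi},e^{\eta_1},\dots,e^{\eta_d}$ be independent gamma variables with unit rate and shapes $\nu_0>1,\nu_1,\dots,\nu_d$. The usual conjugate prior calculation (e.g., Diaconis and Ylvisaker, 1979) gives

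$$\lambda(\mathbf U)=\frac{1+e^{U_1}+\dots+e^{U_d}}{\nu_0+\dots+\nu_d-1}.$$

**Example 2.** Let $U_1=\xi+E_1$ and $U_2=\xi-E_2$, where $\xi,E_1,E_2$ are independent and $E_1,E_2$ are standard exponential. Let $\xi$ have any continuous distribution function $F$, and put $\varepsilon=F(\xi)$. The likelihood is constant in $\xi$ on $(U_2,U_1)$ and zero elsewhere. Hence $F(\xi)$ is conditionally uniform between $F(U_2)$ and $F(U_1)$, and

$$\lambda(\mathbf U)=\tfrac12F(U_1)+\tfrac12F(U_2).$$

We call a random variable *exceptional with index* $\omega\in\mathbb R$ if it has a positive density $f$ on $\mathbb R$ with

$$\frac{d^2}{du^2}\log f(u)=-\kappa e^{\omega u}\quad\text{for some }\kappa>0.$$

For $\omega=0$ the variable is normal. For $\omega\ne0$ it is log-gamma, with

$$f(u)\propto\exp(\nu\omega u-\theta e^{\omega u}),\qquad \nu,\theta>0. \tag{2.4}$$

## 3 Characterization

We first list the assumptions and then describe the additive control functions that are compatible with them.

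### 3.1 Assumptions

**Assumption A1.** (i) $\mathbf U=A\xi+\eta$, where $\xi,\eta_1,\dots,\eta_d$ are mutually independent.

(ii) $\xi$ has a density that is positive almost everywhere on a connected open set $\Xi\subset\mathbb R^r$ and zero elsewhere. Each $\eta_l$ has a density $f_l$ that is positive almost everywhere on an open interval $I_l$ and zero elsewhere.

(iii) The characteristic function $\phi_l$ of each $\eta_l$ is nonzero on a dense subset of $\mathbb R$.

**Assumption A2.** Every row of $A$ is nonzero, and $A$ has rank $r\ge1$ after any two rows are deleted.

**Assumption A3.** $E|\varepsilon|<\infty$, and $E(\varepsilon|\xi,\eta)$ has the form in (2.3) for some Borel functions $\psi_0,\dots,\psi_d$.

A1(ii) permits bounded and unbounded supports, and dependence among the coordinates of $\xi$. A1(iii) holds for infinitely divisible shocks and for shocks whose moment generating function is finite near zero. In particular, it is automatic when $\mathbf U$ is bounded.

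A2 requires $d\ge r+2$, and it then holds for almost every $A$. With one confounder it says only that there are at least three regressors and that all of them load on it. For comparison, the familiar identification condition of Anderson and Rubin (1956) requires $d\ge2r+1$. We do not need the factor model to be identified.

### 3.2 Theorems

The closest earlier results specify the form of the regression. In linear structures, linearity of a conditional mean forces normality under suitable conditions (Kagan et al., 1973; Rao, 1976; Goel and DeGroot, 1980). Khatri and Rao (1968) give regression characterizations of the gamma law. Other results specify the form of the likelihood. Diaconis and Ylvisaker (1979) start from an exponential family, and Ferguson (1962) shows that the one-parameter exponential families of location type are the normal and the log-gamma. In (2.2)–(2.3) both the component functions and the likelihood are unknown. We are not aware of an earlier characterization in this setting.

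**Theorem 3.1** *Suppose that Assumptions A1–A3 hold and that $\lambda$ is additive. Then the following statements hold for every $l$.*

*(i) Either $\lambda_l$ is affine, or $\eta_l$ is exceptional and $\lambda_l$ is an affine function plus a multiple of $\log f_l$.*

*(ii) If $\psi_1,\dots,\psi_d$ are affine, then either $\lambda_l-\psi_l$ is constant, or $\eta_l$ is exceptional and $\lambda_l-\psi_l$ is an affine function of $\dot f_l/f_l$.*

*(iii) If $\psi_0,\psi_1,\dots,\psi_d$ are all affine, then $\lambda_l$ is affine.*

By part (i), every component satisfies $\ddot\lambda_l(u)=\beta_le^{\omega_lu}$ for two constants. It is affine whenever its shock is bounded on at least one side, or is symmetric and not normal. This covers uniform, exponential, logistic, Laplace and Student shocks.

Part (ii) includes the case where $\psi_1,\dots,\psi_d$ are constant, so that all endogeneity comes from the shared confounders. If no shock is exceptional, an additive control function is then constant. In particular, under the compact support condition A1(ii) of OHS, such a model cannot have both an additive control function and $E(\varepsilon|\mathbf U)\ne E(\varepsilon)$.

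Part (iii) says that in a fully linear factor model, an additive control function is no more general than a linear one.

The rank condition cannot be weakened to the deletion of one row. When $\xi$ has a positive density on an interval, Example 2 satisfies A1, A3 and that weaker condition, yet its components are proportional to the otherwise arbitrary distribution function $F$. If $\xi$ is uniform, $\varepsilon$ is affine in $\xi$ and the conclusion of (iii) fails as well.

With a single confounder the components are tied together, and the description can be reversed.

**Theorem 3.2** *Suppose that Assumptions A1–A2 hold with $r=1$.*

*(i) If A3 holds and $\lambda$ is additive but not affine, then there is an $\omega\in\mathbb R$ such that each $\eta_l$ is exceptional with index $\omega/a_l$. Moreover,*

$$\lambda(\mathbf u)=b_0+b'\mathbf u+\gamma\sum_{l=1}^d\log f_l(u_l) \tag{3.1}$$

*for some $b_0\in\mathbb R$, $b\in\mathbb R^d$ and $\gamma\neq0$.*

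*(ii) Conversely, suppose that each $\eta_l$ is exceptional with index $\omega/a_l$ and that $\xi$ is standard normal. Then every function of the form (3.1) is the control function of some $\varepsilon$ satisfying A3.*

Thus one shock that is not exceptional makes all $d$ components affine. Given the laws of the shocks, the nonlinear parts of the $d$ unknown functions depend on the single number $\gamma$.

The proofs begin with the differencing argument of the Darmois–Skitovich theorem (see Ghurye and Olkin, 1962). It leads to a functional equation of Levi-Civita type, whose solutions are exponential polynomials. At that stage the bound on their order still grows with $d$. The main further step is to show that the law of $A\xi$ is annihilated by a family of differential operators. Their commutators fix the sign of a coefficient, and that sign is incompatible with a probability distribution unless all higher-order terms vanish.

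## 4 Factor copulas and latent types

Additivity is unaffected by transforming each $U_l$ separately. Suppose that $\Gamma_l(U_l)=a_l'\xi+\eta_l$ for strictly increasing functions $\Gamma_l$, as in the factor copulas of Oh and Patton (2017). If the transformed errors satisfy A1–A3, Theorems 3.1 and 3.2 apply to $\lambda_l\circ\Gamma_l^{-1}$. Any nonparametric shape in $\lambda_l$ then comes from $\Gamma_l$. If $\psi_1,\dots,\psi_d$ are constant, a nonconstant component must be affine in $\Gamma_l$, with a normal shock, or affine in $e^{\omega_l\Gamma_l}$, with a log-gamma shock.

Unobserved heterogeneity is also often modeled by finitely many types (e.g., Keane and Wolpin, 1997). In that case no linear structure is needed and there are no exceptions.

**Theorem 4.1** *Let $d\ge3$ and let $\xi$ take finitely many values, each with positive probability. Suppose that $U_1,\dots,U_d$ are independent given $\xi$, and that $E(\varepsilon|\xi,\mathbf U)=\psi_0(\xi)$. Suppose also that, for each $l$, the conditional laws of $U_l$ given the different types are linearly independent and mutually absolutely continuous. If $\lambda$ is additive, then $\psi_0$ is constant.*

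The role of three measurements parallels their role in the identification of latent class models (Allman et al., 2009).

## 5 Implications for estimation

Suppose that $\varepsilon$, $\mathbf U$ and $m(\mathbf Z)$ have finite second moments. Let $\mathcal H_U$ be the closed linear span in $L^2$ of the functions of single coordinates of $\mathbf U$. Let $\lambda^*$ be the projection of $\lambda$ on $\mathcal H_U$, and put $\rho\equiv\lambda-\lambda^*$. Let $\Pi$ be the projection on the closed span of the functions of single coordinates of $(\mathbf X,\mathbf Z_1,\mathbf U)$.

When $g$ is additive with square integrable components, the population version of the second step of OHS is $\Pi Y=g+\Pi\varepsilon$. The control terms absorb the endogeneity exactly when $\Pi\varepsilon\in\mathcal H_U$.

**Proposition 5.1** *Suppose that (2.1) and Assumptions A1–A2 hold, and that $\lambda$ is not additive.*

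*(i) $E\rho^2>0$.*

*(ii) If $\mathbf U$ is independent of $\mathbf Z$, then $\Pi\varepsilon=\lambda^*$, $E(\varepsilon-\lambda^*|X_l)=0$ and*

$$E[(\varepsilon-\lambda^*)^2|X_l]=E[(\varepsilon-\lambda)^2|X_l]+E(\rho^2|X_l).$$

*(iii) If some $m_l(\mathbf Z)$ is not constant, there is a joint law for $(\varepsilon,\xi,\eta)$ and $\mathbf Z$, with the given marginals, under which (2.1) holds and $\Pi\varepsilon\notin\mathcal H_U$.*

The asymptotic variance of a local-linear estimator is proportional to the conditional variance of its error. Part (ii) therefore compares two infeasible third steps: one that knows the best additive control, and one that knows the true control function. The gap between them can be large.

**Proposition 5.2** *Among models satisfying A1–A3 with $d=3$, $r=1$ and $\varepsilon=\xi$, the ratio $E(\varepsilon-\lambda^*)^2/E(\varepsilon-\lambda)^2$ is unbounded.*

These are population statements. We do not derive the limit distribution of the feasible three-step estimator when additivity fails.

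## 6 Conclusion

Under our assumptions, regressors that share confounders through a linear factor model can have an additive control function only if it is parametric. Its components are affine, except for one quadratic or exponential term that requires a normal or log-gamma shock. Flexible additive controls are therefore better regarded in such models as approximations. Independence between the first-stage errors and the instruments makes the approximation valid in the population, at a cost in variance. Example 2 shows that the characterization can fail when $r=d-1$. We have not classified that case.

## Appendix

## A Proof of the Results in Section 3

Until the proof of Theorem 3.2(ii), we maintain A1–A3 and (2.2). Put $S\equiv A\xi$. Then $S_l$ has a density that is positive almost everywhere on the open interval $J_l\equiv\{a_l'x:x\in\Xi\}$ and zero elsewhere. Let $\mathcal K\equiv\{k\in\mathbb R^d:A'k=0\}$. By A2, for all $j\ne l$ there is a vector $k^{lj}\in\mathcal K$ with $k^{lj}_l=1$ and $k^{lj}_j=0$. Define

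$$T\equiv\sum_{l=1}^d[\lambda_l(U_l)-\psi_l(\eta_l)]-\psi_0(\xi).$$

By Fubini's theorem, a sum of independent variables is integrable only if each term is. Hence

$$E|\psi_l(\eta_l)|<\infty\ \ (l\ge1),\qquad E|T|<\infty,\qquad E(T|\mathbf U)=0. \tag{A.1}$$

We use A3 and (2.2) only through (A.1).

The same fact, applied given $\xi$, shows that $c_{l0}(s)\equiv E[\lambda_l(s+\eta_l)-\psi_l(\eta_l)]$ exists for almost every $s\in J_l$. Put

$$R_l(s,u)\equiv\lambda_l(s+u)-\psi_l(u)-c_{l0}(s),\qquad R_0\equiv E(T|\xi)=\sum_lc_{l0}(S_l)-\psi_0(\xi).$$

Then $T=R_0+\sum_lR_l(S_l,\eta_l)$. Every term is integrable, because $R_l(S_l,\eta_l)=E(T|\xi,\eta_l)-R_0$.

Let $\mathcal W_l$ be the space of complex functions $w\in L^1(f_l)$ for which

$$E[w(\eta_l)e^{z\eta_l}]=P_w(z)\,Ee^{z\eta_l},\qquad z\in i\mathbb R,$$

with $P_w$ a polynomial of degree at most $d-2$. Equivalently, $wf_l=P_w(D)f_l$ as distributions on $\mathbb R$, where $D\equiv-d/du$. The map $w\mapsto P_w$ is linear and injective, so $\mathcal W_l$ has finite dimension. The constant functions correspond to the constant polynomials, and real functions have real polynomials.

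**Lemma A.1** *Let $H$ be continuous on a dense open set $O\subset\mathbb R$, and put $\Delta_hH(t)=H(t+h)-H(t)$. Suppose that $\Delta_{h_1}\cdots\Delta_{h_n}H(t)=0$ whenever all the arguments involved lie in $O$. Then $H$ is the restriction of a polynomial of degree less than $n$.*

**Proof.** We use induction on $n$, the case $n=1$ being clear. Take a bounded open interval $I\subset O$. Letting the increments tend to zero shows that the $n$th distributional derivative of $H$ vanishes on $I$. After subtracting a polynomial of degree less than $n$, we may assume that $H=0$ on $I$.

For $|h|<|I|$, the function $\Delta_hH$ is a polynomial on $O\cap(O-h)$ by the induction hypothesis. It vanishes on $I\cap(I-h)$, so it is zero. Any two points of $O$ are joined by steps shorter than $|I|$ through points of $O$. Hence $H=0$. ■

**Lemma A.2** *For almost every $s\in J_l$, the function $\lambda_l(s+\cdot)-\psi_l$ belongs to $\mathcal W_l$. Write its polynomial as $F_l(s,z)=\sum_nc_{ln}(s)z^n$. Then $c_{ln}(S_l)$ is integrable for $n\ge1$. For all $h\in C_c^\infty(\mathbb R^d)$, $k\in\mathcal K$ and $j\ge1$,*

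$$E\Big[R_0\,h(S)+\sum_l\sum_{n\ge1}c_{ln}(S_l)\,\partial_l^nh(S)\Big]=0, \tag{A.2}$$

$$E[(L_{jk}h)(S)]=0,\qquad\text{where}\quad L_{jk}\equiv\sum_lk_l^j\sum_{n\ge j}\binom nj c_{ln}(s_l)\,\partial_l^{\,n-j}. \tag{A.3}$$

**Proof.** Fix $\tau\in\mathbb R^r$. Where $\phi_l(t)\ne0$, define

$$H_l(t)\equiv E\big[R_l(S_l,\eta_l)e^{it\eta_l+i\tau'\xi}\big]/\phi_l(t).$$

The affine space $\mathcal T\equiv\{t\in\mathbb R^d:A't=\tau\}$ is nonempty, and no coordinate is constant on it. By A1(iii), $\prod_l\phi_l(t_l)\ne0$ on a dense open subset of $\mathcal T$. On this subset, dividing $E(Te^{it'\mathbf U})=0$ by that product gives

$$\sum_lH_l(t_l)=-E(R_0e^{i\tau'\xi}).$$

Fix $l$, and take differences of this identity along $h_jk^{lj}$ for every $j\ne l$. The $j$th difference removes $H_j$. Thus $(\prod_{j\ne l}\Delta_{h_j})H_l=0$ on a dense set, and by continuity wherever it is defined. By Lemma A.1, $H_l$ is a polynomial of degree at most $d-2$. Hence $u\mapsto E[R_l(S_l,u)e^{i\tau'\xi}]$ belongs to $\mathcal W_l$ for every $\tau$.

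As a closed subspace of the separable space $L^1(f_l)$, $\mathcal W_l$ is the common null space of countably many continuous linear functionals $\ell$. For each of them, $E[\ell(R_l(S_l,\cdot))e^{i\tau'\xi}]=0$ for all $\tau$. By uniqueness of Fourier transforms, $R_l(S_l,\cdot)\in\mathcal W_l$ almost surely. This proves the first claim. Since $\mathcal W_l$ has finite dimension, $|c_{ln}(s)|\le C\,E|R_l(s,\eta_l)|$ for $n\ge1$, which gives integrability.

Conditioning on $\xi$ in $E(Te^{it'\mathbf U})=0$ now yields (A.2) for $h(s)=e^{it's}$, first for a dense set of $t$ and then for all $t$. Fourier inversion extends it to $C_c^\infty$. Finally, apply (A.2) to $h(s)e^{yk's}$ with $y\in\mathbb R$, and use $k'S=0$. The result is a polynomial identity in $y$, and the coefficient of $y^j$ gives (A.3). ■

An exponential polynomial is a linear combination of functions $u^ne^{\omega u}$ with $\omega\in\mathbb C$.

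**Lemma A.3** *The function $\lambda_l$ agrees almost everywhere on $I_l+J_l$ with an exponential polynomial. The complex span $\mathcal V_l$ of its derivatives of order at least one is contained in $\mathcal W_l$.*

**Proof.** Drop the subscript $l$, and let $p$ be the density of $S_l$. We first show that $\lambda$ is locally integrable on $I+J$. Put $p_M\equiv p\,1\{|c_{l0}|\le M\}$. Integrability of $R_l$ and $\psi_l$ gives $\int|\lambda|\,(f*p_M)<\infty$. The functions $f*p_M$ are lower semicontinuous. They increase to $f*p$, which is positive at every point of $I+J$. So each such point has a neighborhood on which some $f*p_M$ is bounded away from zero, as required.

It follows that $s\mapsto\lambda(s+\cdot)$ is continuous from $J$ into $L^1_{\rm loc}(I)$. The space $\mathcal W^0\equiv\mathcal W\cap L^1_{\rm loc}(I)$ has finite dimension and is therefore closed. By Lemma A.2 and continuity,

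$$\lambda(s+\cdot)-\lambda(\tilde s+\cdot)\in\mathcal W^0\qquad\text{for all }s,\tilde s\in J.$$

Thus the translates $\lambda(s+\cdot)$, $s\in J$, span a finite-dimensional space. Averaging them against mollifiers in $s$ produces smooth elements of this space that converge to any given translate. The smooth elements form a closed subspace, so $\lambda$ has a smooth version.

Taking difference quotients shows that $\lambda^{(n)}(s+\cdot)\in\mathcal W^0$ for all $n\ge1$ and $s\in J$. These derivatives are linearly dependent, so $\lambda$ solves a linear differential equation with constant coefficients on $s+I$. It is therefore an exponential polynomial on each of these overlapping intervals, and hence on $I+J$. Finally, $\mathcal V$ has finite dimension and is closed under differentiation, so it is translation invariant. It is thus spanned by the functions $\lambda^{(n)}(s+\cdot)$, $n\geq1$, which lie in $\mathcal W$. ■

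From now on $\lambda_l$ denotes this exponential polynomial on $\mathbb R$.

**Lemma A.4** *If the function $u\mapsto u$ belongs to $\mathcal W_l$, then $\eta_l$ is normal. Each index $l$ is of one of the following types, where $B$ denotes a polynomial.*

*(L) $\lambda_l$ is affine, and $F_l(s,z)=bs+B(z)$.*

*(P) $\eta_l$ is normal with variance $\sigma^2$, $\lambda_l$ is a polynomial of degree at least two, and $F_l(s,z)=\bar\lambda(s+\sigma^2z)+B(z)$, where $\bar\lambda(s)\equiv E\lambda_l(s+\eta_l)$.*

*(E) $\lambda_l(u)=b_0+bu+\sum_{j\ge1}\beta_je^{j\omega u}$, a finite sum with $\omega$ real and nonzero and some $\beta_j\ne0$. Whenever $\beta_j\neq0$, the function $e^{j\omega u}$ belongs to $\mathcal W_l$ and its polynomial $P_j$ has degree exactly $j$. Moreover, $F_l(s,z)=bs+\sum_j\beta_je^{j\omega s}P_j(z)+B(z)$.*

**Proof.** Drop the subscript $l$. If $u\in\mathcal W$, then $\dot\phi$ is a polynomial times $\phi$, so $\phi$ is the exponential of a polynomial. The theorem of Marcinkiewicz (1939) states that a characteristic function has this form only if the polynomial has degree at most two. So $\eta$ is normal, and $\mathcal W$ then consists of polynomials.

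The space $\mathcal V$ is spanned by functions $u^ne^{\omega u}$, and with each of them it contains those with smaller $n$. If $\mathcal V$ contains only constants, we have type (L). If $u\in\mathcal V$, we have type (P), and the formula for $F_l$ follows from exponential tilting of the normal law.

In the remaining case $\mathcal V$ contains a nonconstant exponential. We use three facts:

$$e^{\omega u}P(D)=P(D+\omega)e^{\omega u},\qquad uP(D)=P(D)u+\dot P(D),\qquad P(D)f=0\ \Rightarrow\ P=0.$$

The first two are operator identities, and the third follows by taking Fourier transforms.

Suppose that $e^{\omega_1u},e^{\omega_2u}\in\mathcal V$, with $\omega_1\omega_2\ne0$. Let their polynomials be $P$ and $\tilde P$, of degrees $n_1,n_2\ge1$. Computing $e^{(\omega_1+\omega_2)u}f$ in two ways gives

$$\tilde P(z+\omega_1)P(z)=P(z+\omega_2)\tilde P(z).$$

Comparing the second-highest coefficients gives $n_2\omega_1=n_1\omega_2$. Hence the ratio $\omega\equiv\omega_1/n_1$ is the same for all nonzero exponents. Since $\mathcal V$ is closed under conjugation, we may take $\omega_2=\bar\omega_1$ and $n_2=n_1$. So $\omega$ is real.

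Suppose next that $ue^{\omega_1u}\in\mathcal V$, with polynomial $Q$. Computing $ue^{2\omega_1u}f$ in two ways gives

$$Q(z+\omega_1)P(z)=P(z+\omega_1)Q(z)+\dot P(z+\omega_1)P(z).$$

Equivalently, $(Q/P)(z+\omega_1)-(Q/P)(z)=(\dot P/P)(z+\omega_1)$. The residues of the left side sum to zero, whereas those of the right side sum to $n_1\ge1$. This is a contradiction. Thus $\lambda$ has the form in (E), and the formula for $F_l$ follows by linearity. ■

We use the formulas of Lemma A.4 to define each $c_{ln}$ as an analytic function on $\mathbb R$. The operators $L_{jk}$ then map $C_c^\infty(\mathbb R^d)$ into itself.

**Lemma A.5** *Let $j\ge2$ and let $\vartheta_1,\dots,\vartheta_d$ be real analytic on $\mathbb R$. If $\sum_lk_l^j\vartheta_l(S_l)=0$ almost surely for every $k\in\mathcal K$, then every $\vartheta_l$ is constant.*

**Proof.** By continuity, $\sum_lk_l^j\vartheta_l(a_l'x)=0$ for all $x\in\Xi$. Fix $x\in\Xi$ and put $\delta_l\equiv\dot\vartheta_l(a_l'x)$. Differentiating in $x$ shows that $(\delta_lk_l^j)_l\in\mathcal K$ for all $k\in\mathcal K$. Differentiating this in $k$ along $\tilde k\in\mathcal K$ shows that $(\delta_lk_l^{j-1}\tilde k_l)_l\in\mathcal K$. So $\mathcal K$ is closed under coordinatewise multiplication by $(\delta_lk_l^{j-1})_l$, for any $k\in\mathcal K$.

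Fix $l$ and start from an element of $\mathcal K$ whose $l$th coordinate is one. Apply this multiplication with $k=k^{ln}$ for each $n\ne l$. Since $j\ge2$, the step with index $n$ sets coordinate $n$ to zero. The final vector has $l$th coordinate $\delta_l^{d-1}$ and all others zero. It lies in $\mathcal K$, so $\delta_l^{d-1}a_l=0$ and $\delta_l=0$. Hence $\dot\vartheta_l$ vanishes on $J_l$, and by analyticity on $\mathbb R$. ■

**Lemma A.6** *Let $w\in\mathbb R^d$, and let $Q$ be a smooth real function on $\mathbb R^d$ with $E|Q(S)|<\infty$. Suppose that $E[w'\nabla h(S)+Q(S)h(S)]=0$ for all $h\in C_c^\infty(\mathbb R^d)$. If $w'\nabla Q$ is a constant $c\ge0$, then $w=0$.*

**Proof.** By a smooth cutoff and dominated convergence, the identity holds for every smooth $h$ such that $h$ and $w'\nabla h$ are bounded. Taking $h=e^{iyQ}$ shows that $\chi(y)\equiv Ee^{iyQ(S)}$ satisfies $\dot\chi(y)=cy\chi(y)$. Thus $\chi(y)=e^{cy^2/2}$. Since $|\chi|\le1$, we have $c=0$ and $Q(S)=0$ almost surely. Taking $h(s)=e^{iyw's}$ now gives $y\|w\|^2Ee^{iyw'S}=0$ for all $y$, so $w=0$. ■

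Let $N$ be the largest $n$ for which some $c_{ln}$ is not identically zero, with $N=0$ if there is none.

**Lemma A.7** *We have $N\le2$, and every $c_{l2}$ is constant.*

**Proof.** There is nothing to prove if $N\le1$. If $N\ge2$, then (A.3) with $j=N$ gives $\sum_lk_l^Nc_{lN}(S_l)=0$ almost surely. By Lemma A.5, every $c_{lN}$ is constant.

It remains to rule out $N\ge3$. Suppose that $N\ge 3$, and put $\alpha_l\equiv Nc_{lN}$, $q_l\equiv c_{l,N-1}$ and $p_l\equiv c_{l,N-2}$. Then

$$L_{N-1,k}=\sum_lk_l^{N-1}(\alpha_l\partial_l+q_l),\qquad L_{N-2,k}=\sum_lk_l^{N-2}\Big[\frac{N-1}2(\alpha_l\partial_l^2+2q_l\partial_l)+p_l\Big].$$

Both operators satisfy (A.3), and so does their commutator. Terms with different indices commute. For equal indices the first-order terms cancel, because $\alpha_l$ is constant. The commutator is therefore multiplication by $\sum_lk_l^{2N-3}\vartheta_l(s_l)$, where

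$$\vartheta_l\equiv\alpha_l\dot p_l-\frac{N-1}2(\alpha_l\ddot q_l+2q_l\dot q_l).$$

Hence $\sum_lk_l^{2N-3}\vartheta_l(S_l)=0$ almost surely. By Lemma A.5, every $\vartheta_l$ is constant.

We claim that $\alpha_l\dot q_l$ is a nonnegative constant for every $l$.

- For type (L), $q_l$ is constant.

- For type (E), $\beta_j=0$ for $j\ge N$, because $c_{ln}$ is constant for $n\ge N$. Thus $q_l$ is $\tilde b e^{(N-1)\omega s}$ plus a constant, for some $\tilde b$. Also $p_l$ is a combination of $1$, $e^{(N-2)\omega s}$ and $e^{(N-1)\omega s}$. The coefficient of $e^{2(N-1)\omega s}$ in $\vartheta_l$ is $-(N-1)^2\omega\tilde b^2$. So $\tilde b=0$ and $q_l$ is constant.

- For type (P), $c_{ln}$ is $\sigma^{2n}\bar\lambda^{(n)}/n!$ plus a constant. Hence $\bar\lambda$ has degree at most $N$, $\dot q_l$ is constant, and $\ddot p_l=(N-1)\dot q_l/\sigma^2$. The equation $\dot\vartheta_l=0$ becomes $\alpha_l\dot q_l=\sigma^2\dot q_l^{\,2}\ge0$.

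Apply Lemma A.6 to $L_{N-1,k}$, with $w_l=k_l^{N-1}\alpha_l$ and $Q(s)=\sum_lk_l^{N-1}q_l(s_l)$. By the claim, $w'\nabla Q=\sum_lk_l^{2N-2}\alpha_l\dot q_l$ is a nonnegative constant. So $w=0$ for every $k\in\mathcal K$, and all $\alpha_l$ vanish. This contradicts the definition of $N$. ■

**Proof of Theorem 3.1.** (i) By Lemma A.7, $c_{ln}$ is constant for all $n\ge2$. For type (P), it follows that $\bar\lambda$, and hence $\lambda_l$, is quadratic.

For type (E), it follows that $\beta_j=0$ for $j\ge2$. Then $e^{\omega u}f_l=P_1(D)f_l$ is a first-order linear differential equation on $\mathbb R$. Its solutions are proportional to $\exp(\nu\omega u-\theta e^{\omega u})$ for real $\nu$ and $\theta$. Integrability forces $\nu,\theta>0$, which is (2.4). In this notation,

$$P_1(z)=(\nu+z/\omega)/\theta. \tag{A.4}$$

For both types, $\lambda_l$ is an affine function plus a multiple of $\log f_l$.

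(ii) Replace $\lambda_l$ by $\lambda_l-\psi_l$, replace $\psi_l$ by zero, and replace $\psi_0$ by $\psi_0-\sum_l\dot\psi_lS_l$. This leaves $T$ unchanged and preserves (A.1). We may therefore assume that $\psi_1=\dots=\psi_d=0$, so that $\lambda_l(s+\cdot)\in\mathcal W_l$.

For type (L), a nonzero slope puts $u$ in $\mathcal W_l$, and $\eta_l$ is normal by Lemma A.4. For type (E), $e^{\omega u}\in\mathcal W_l$ implies $bu\in\mathcal W_l$. Since $\eta_l$ is not normal, $b=0$. Both cases are as claimed, so it remains to exclude type (P).

For an index of type (P), now $B=0$, so $2c_{l2}=\sigma^4\ddot\lambda_l\ne0$ and $\dot c_{l1}=\sigma^2\ddot\lambda_l$. For type (E), $c_{l2}=0$. For type (L), $\dot c_{l1}=0$. Thus $c_{l2}\dot c_{l1}$ is a nonnegative constant for every $l$. Lemma A.6, applied to $L_{1k}=\sum_lk_l(2c_{l2}\partial_l+c_{l1})$, shows that every $c_{l2}$ is zero. Hence type (P) does not occur, and $N\le1$.

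(iii) Make the same reduction. The new $\psi_0$ is affine in $\xi$, and hence in $S$, since $A$ has rank $r$. Let $G$ be the set of indices of type (E), and suppose that it is nonempty. By (ii) and (A.4), for $l\in G$ we have

$$F_l(s,z)=b_le^{\omega_ls}(\nu_l+z/\omega_l)+\text{constant},\qquad b_l\ne0.$$

For $l\notin G$, $F_l$ is affine in $(s,z)$.

Change variables to $x_l=e^{-\omega_ls_l}$ for $l\in G$ and $x_l=s_l$ otherwise. Let $\pi$ be the resulting law of $S$ on $\Omega\equiv\{x:x_l>0\text{ for }l\in G\}$. Equation (A.2) becomes

$$\int(w'\nabla h+Qh)\,d\pi=0\quad\text{for }h\in C_c^\infty(\Omega),\qquad Q(x)=\sum_{l\in G}\frac{b_l\nu_l}{x_l}+Q_0(x).$$

Here $w$ is a constant vector with $w_l=-b_l$ for $l\in G$. The function $Q_0$ is affine in $(\log x_l)_{l\in G}$ and the remaining coordinates.

Disintegrate $\pi$ along the lines $t\mapsto x^0+tw$. Using a countable family of product test functions in these coordinates, we see that almost every conditional law solves $d\pi/dt=Q\pi$ on the segment of its line inside $\Omega$. It therefore has a density proportional to

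$$\prod_{l\in G}x_l^{-\nu_l}\,\exp\Big(\int^tQ_0\Big).$$

Because $w_l\ne0$ for $l\in G$, the segment has a finite endpoint, at which some $x_l$ with $l\in G$ vanishes linearly in $t$. The singularity of $Q_0$ there is at most logarithmic, so the density is bounded away from zero near that endpoint. Hence $\sum_{l\in G}1/x_l$ has infinite conditional expectation on almost every line.

But $1/x_l=\omega_lc_{l1}(S_l)/b_l$ is integrable by Lemma A.2. This contradiction shows that $G$ is empty, and every index is of type (L). ■

**Proof of Theorem 3.2.** (i) Here $\mathcal K^\perp$ is spanned by $a=(a_1,\dots,a_d)'$, which has no zero coordinate. By Lemma A.7 and (A.3), $\sum_lc_{l2}k_l^2=0$ on $\mathcal K$. By polarization, $(c_{l2}k_l)_l$ is a multiple of $a$ for each $k\in\mathcal K$. For $k=k^{lj}$ its $j$th coordinate vanishes, so the multiple is zero and $c_{l2}=0$.

Now (A.3) with $j=1$ shows that $(c_{l1}(a_lx))_l$ is a multiple of $a$ for every $x\in\Xi$. Differentiating in $x$, we find that $\dot c_{l1}(a_lx)$ does not depend on $l$.

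By Theorem 3.1(i), write $\lambda_l$ as an affine function plus $\gamma_l\log f_l$, and let $\omega_l$ be the index of $\eta_l$. For type (L), omit the logarithm and set $\gamma_l=\omega_l=0$. Lemma A.4 and (A.4) give $\dot c_{l1}(s)=-\gamma_le^{\omega_ls}$ for all three types. Hence $\gamma_le^{\omega_la_lx}$ does not depend on $l$ for $x\in\Xi$. Some $\gamma_l$ is nonzero, so all $\gamma_l$ equal a common $\gamma\ne0$, and all $\omega_la_l$ equal a common $\omega$.

(ii) Put $\ell_l\equiv\log f_l$ and $v(x)\equiv\int_0^xe^{\omega y}dy$. Since $\ddot\ell_l(s+u)=e^{\omega s/a_l}\ddot\ell_l(u)$, the expression

$$\ell_l(a_lx+u)-\ell_l(u)-a_lv(x)\dot\ell_l(u)$$

has zero derivative in $u$. Call it $\chi_l(x)$. Integrating the $x$-derivative of $v(x)e^{-x^2/2}\prod_lf_l(u_l-a_lx)$ over $\mathbb R$ gives

$$E[\dot v(\xi)-\xi v(\xi)\,|\,\mathbf U]=E\Big[v(\xi)\sum_la_l\dot\ell_l(\eta_l)\,\Big|\,\mathbf U\Big].$$

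Therefore the integrable variable

$$\varepsilon_0\equiv\dot v(\xi)-\xi v(\xi)+\sum_l\chi_l(\xi)+\sum_l\ell_l(\eta_l)$$

satisfies $E(\varepsilon_0|\mathbf U)=\sum_l\ell_l(U_l)$. Take $\varepsilon=b_0+b'\mathbf U+\gamma\varepsilon_0$, which satisfies A3. ■

## B Proof of the Results in Sections 4 and 5

**Proof of Theorem 4.1.** Put $T\equiv\sum_l\lambda_l(U_l)-\psi_0(\xi)$, so that $E(T|\mathbf U)=0$. Each $\lambda_l(U_l)$ is integrable, by conditional independence and the finiteness of the set of types.

Fix a type $j$. By linear independence, there are bounded functions $b_2,b_3$ with $E[b_l(U_l)|\xi]=1\{\xi=j\}$ for $l=2,3$. For every bounded $b$,

$$E[T\,b(U_1)b_2(U_2)b_3(U_3)]=0.$$

Each term of $T$ involves at most one of $U_2$ and $U_3$, so the types other than $j$ contribute zero. Type $j$ gives

$$E[\lambda_1(U_1)b(U_1)|\xi=j]=c\,E[b(U_1)|\xi=j],$$

where $c$ does not depend on $b$. Thus $\lambda_1(U_1)=c$ given $\xi=j$, and by mutual absolute continuity almost surely. By symmetry all components are constant. Hence $E[\psi_0(\xi)|U_1]$ is constant, and linear independence implies that $\psi_0$ is constant. ■

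**Proof of Proposition 5.1.** (i) Suppose that $\rho=0$. Then $\sum_lb_{ln}(U_l)\to\lambda(\mathbf U)$ almost surely as $n\to\infty$, for some functions $b_{ln}$. Replace $\eta_l$ by an independent copy, and call the new $l$th coordinate $\tilde U_l$. This preserves the law of $\mathbf U$, so $b_{ln}(U_l)-b_{ln}(\tilde U_l)$ converges almost surely.

The density of $(U_l,\tilde U_l)$ is positive on $(s+I_l)^2$ for each $s\in J_l$. So on each interval $s+I_l$, the functions $b_{ln}$ converge almost everywhere after suitable constants are subtracted. Chaining overlapping intervals gives constants $t_{ln}$ such that $b_{ln}-t_{ln}$ converges almost everywhere on $I_l+J_l$. Then $\sum_lt_{ln}$ also converges, and $\lambda$ is additive. This is a contradiction.

(ii) By the definition of the projection, $E(\rho|U_l)=0$. Independence gives $E(\rho|\mathbf Z,U_l)=0$, and (2.1) gives $E(\varepsilon-\lambda|\mathbf Z,\mathbf U)=0$. Hence $E(\varepsilon-\lambda^*|\mathbf Z,U_l)=0$ for every $l$. Each coordinate of $(\mathbf X,\mathbf Z_1,\mathbf U)$ is a function of some $(\mathbf Z,U_l)$, which proves the first two claims. The third follows by squaring $\varepsilon-\lambda^*=(\varepsilon-\lambda)+\rho$ and conditioning first on $(\mathbf Z,\mathbf U)$.

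(iii) By (i), $\rho$ is nonzero and orthogonal to $1,U_1,\dots,U_d$. So there is a bounded $b(\mathbf U)$ with $Eb=0$, $E(b\mathbf U)=0$ and $E(b\rho)\ne0$. Choose a bounded $c(\mathbf Z)$ with $Ec=0$ and $E(cm_l)\ne0$.

For small $\delta>0$, take the joint law with density $1+\delta b(\mathbf U)c(\mathbf Z)$ relative to the product of the two marginals. It preserves the marginals and satisfies both conditional mean restrictions in (2.1). Under this law,

$$E[(\varepsilon-\lambda^*)X_l]=E[\rho\,m_l(\mathbf Z)]=\delta\,E(b\rho)\,E(cm_l)\ne0.$$

If $\Pi\varepsilon$ belonged to $\mathcal H_U$, it would equal $\lambda^*$, and this expectation would vanish. ■

**Proof of Proposition 5.2.** Let $\xi\sim N(0,1)$ and $U_l=\xi+\eta_l$, where $\eta_l\sim(1-\delta)N(0,\delta^2)+\delta N(0,1)$ and $0<\delta<1$. At least two shocks come from the second component with probability at most $3\delta^2$. Otherwise the median shock is bounded in absolute value by the largest absolute shock from the first component. Predicting $\xi$ by the median of the $U_l$ therefore gives

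$$E(\varepsilon-\lambda)^2\le9\delta^2+3\delta^2=12\delta^2.$$

Now let $W=\sum_lb_l(U_l)$ have square integrable terms, and let $\zeta\sim N(0,1)$ be independent of $\xi$. The maximal correlation of a bivariate normal pair is the absolute value of its correlation (Gebelein, 1941). Hence $E\operatorname{Var}[b_l(\xi+\zeta)|\xi]\ge\frac12\operatorname{Var}b_l(\xi+\zeta)$. Also, the density of $U_l$ is at most $\sqrt2$ times that of $\xi+\zeta$. It follows that

$$E(\xi-W)^2\ge\sum_lE\operatorname{Var}[b_l(U_l)|\xi]\ge\frac\delta2\sum_l\operatorname{Var}b_l(\xi+\zeta)\ge\frac{\delta}{2\sqrt2}\sum_l\operatorname{Var}b_l(U_l)\ge\frac{\delta}{6\sqrt2}\operatorname{Var}W.$$

Either $E(\xi-W)^2\ge1/4$ or $\operatorname{Var}W\ge1/4$. In both cases $E(\xi-W)^2\ge\delta/34$. The ratio is thus at least $1/(408\delta)$, which diverges as $\delta\to0$. ■
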